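\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\ar}{\leftarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{Specifications of Positive Programs on Finite Inputs:\\
Tightness and Beth Definability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The completion of a tight program is a specification for it: a formula
that holds exactly when the output is correct for the input. We ask which
recursive programs have any specification at all when inputs are finite.
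A specification may use integer arithmetic together with either the
aggregates \emph{count} and \emph{sum} or an order on the input domain, but
not both. We prove that a positive program (pure Datalog) with a
specification agrees, on each input, with some tight positive program that
bounds it from above on all inputs. If the program is guarded, for instance
if it defines only unary predicates, then it has a specification if and only
if it is equivalent to a tight positive program. We prove also that Beth's
definability theorem, which in general fails on finite structures, holds
there for unary queries preserved under homomorphisms: such a query is a
union of conjunctive queries as soon as it has a specification in plain
first-order logic. A program with three rules shows that neither
``guarded'' nor ``unary'' can be dropped.
\end{abstract}

\section{Introduction}

\citet{hlr17} proposed to treat the completion of a program \citep{cla78} as
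a specification recovered from its text. This works for tight programs
\citep{fag94}, and the idea has grown into the verification system
\textsc{anthem} \citep{anthem}. In the presence of recursion, completion can
be too weak. Take the rules
\begin{equation}\label{reach}
\begin{array}{l}
\mathit{reach}(X)\ar \mathit{start}(X),\\
\mathit{reach}(X)\ar \mathit{reach}(Y)\land e(Y,X).
\end{array}
\end{equation}
Their completed definition
\[
\forall X\bigl(\mathit{reach}(X)\lrar \mathit{start}(X)\lor
\exists Y(\mathit{reach}(Y)\land e(Y,X))\bigr)
\]
allows $\mathit{reach}$ to include a cycle that cannot be reached from any
start vertex. Harrison et al.\ suggest handling such programs at the cost of
a least fixed point operator. When is it really necessary to leave their
language of formulas? Completion is only one formula, and for a given
recursive program a cleverer formula might succeed, perhaps one with
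aggregates and arithmetic.

We study this question for positive programs without constants, arithmetic
or comparisons, and for finite inputs. A \emph{specification} is a sentence
about the input and output predicates that is true exactly when the output
is the right one. It may use arithmetic together with either aggregates or
an order on the input domain. (With both, every program would have a
specification for an uninteresting reason; see Section~\ref{sec:spec}.)
We prove the following.
\begin{itemize}
\item A positive program that has a specification is a limit of tight
positive programs from above (Theorem~\ref{thm:upper}). In particular, no
positive program that outputs a transitive closure has a specification,
whatever else it outputs.
\item A \emph{guarded} positive program has a specification iff it is
equivalent to a tight positive program (Theorem~\ref{thm:guarded}). This is
a converse of the completion theorem: for guarded programs, every
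specification is equivalent on finite structures to the completion of a
tight program.
\item If all output predicates are unary and the specification is plain
first-order, then no program is needed. Every homomorphism-preserved query
with such a specification is computed by a tight positive program
(Theorem~\ref{thm:beth}).
\item The last two statements fail for an unguarded program with one binary
output predicate. Its recursion cannot be eliminated, and yet its completion
is correct on every finite input (Theorem~\ref{thm:example}).
\end{itemize}

In the terminology of model theory, a specification is an \emph{implicit}
definition of the output. If infinite inputs are allowed, then Beth's theorem
turns a first-order implicit definition into an explicit one, and the
recursion is bounded by a theorem of \citet{bar78}. \citet{zho17} obtain the
corresponding result for normal programs. On finite structures Beth's theorem
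fails \citep{gur84}, and with suitable additional outputs every fixed point
query is implicitly definable \citep{kol90}. The main results that survive on
finite structures concern \emph{explicit} definitions. A first-order
definable Datalog query is bounded \citep{ajt94}, and a first-order definable
homomorphism-preserved query is a union of conjunctive queries \citep{ros08}.
Theorems~\ref{thm:guarded} and~\ref{thm:beth} extend these two theorems to
implicit definitions, for guarded programs and for unary queries
respectively.

For answer set programs on finite structures, \citet{che10} prove that
particular programs have no first-order specification. Sufficient conditions
for having one are given by \citet{che11} and by \citet{fan24}. Ordered
completion \citep{asu12,heu25} applies to all normal programs, but it
introduces new predicates. The special case of Theorem~\ref{thm:guarded} for
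plain first-order specifications can probably be assembled also from the
model theory of guarded negation \citep{ott13,bar18}. Those results do not
cover aggregates, order, or unguarded programs.

The main difficulty is that a specification sees the output. Even on a sparse
input, the output can be dense and can carry an order or arithmetic of its
own, so that locality arguments about the input do not apply. We therefore
construct inputs that have so many homomorphisms that the output is forced to
be simple.

Sections~\ref{sec:programs}--\ref{sec:spec} define programs, formulas and
specifications. Section~\ref{sec:tight} states the results on programs,
Section~\ref{sec:example} presents the counterexample, and
Section~\ref{sec:beth} states the Beth theorem. Appendix~\ref{app:tools}
collects known tools, and Appendix~\ref{app:proofs} contains the proofs.

\section{Programs}\label{sec:programs}

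Predicate symbols are divided into \emph{input}, \emph{output} and
\emph{private} predicates. There are finitely many of each kind, and input
predicates have positive arity.

A \emph{structure} consists of a nonempty finite set, its \emph{domain}, and
a set of atoms with arguments from that set. We denote a structure and its
domain by the same letter. An \emph{input} is a structure whose atoms contain
input predicates only. For a structure or a set of atoms $A$, by $A|Y$ we
denote its restriction to the atoms with all arguments in $Y$. A
\emph{homomorphism} from $A$ to $B$ is a map between the domains that takes
atoms of $A$ to atoms of $B$.

A \emph{query} $Q$ assigns to every input $A$ a set $Q(A)$ of output atoms
over its domain. It is \emph{homomorphism-preserved} if every homomorphism
from $A$ to $B$ takes $Q(A)$ into $Q(B)$.

A \emph{positive program} is a finite set of rules
$\mathit{Head}\ar\mathit{Body}$, where
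\begin{itemize}
\item \emph{Head} is an atom with an output or private predicate,
\item \emph{Body} is a conjunction, possibly empty, of atoms, and
\item all arguments of these atoms are variables.
\end{itemize}
Variables range over the domain of the input. (In \textsc{gringo} we would
add an atom $\mathit{dom}(X)$ to the body for each variable $X$.) A positive
program $\Gamma$ together with an input $A$ has a unique stable model, its
least model. By $\Gamma(A)$ we denote the set of output atoms in that model.
Thus $\Gamma$ \emph{computes} a homomorphism-preserved query. Programs are
\emph{equivalent} if they compute the same query.

A positive program is \emph{tight} if the graph with edges leading from the
predicate in the head of each rule to the predicates in its body is acyclic.

\begin{observation}\label{obs}
A homomorphism-preserved query $Q$ is computed by a tight positive program
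iff there is a number $N$ such that, for every input $A$, each atom of $Q(A)$
belongs to $Q(A|Y)$ for some set $Y$ of at most $N$ elements. In that case
the program can be chosen without private predicates.
\end{observation}

Indeed, derivation trees of a tight program have bounded size. Conversely,
for each input with at most $N$ elements, up to isomorphism, and each atom
that $Q$ assigns to it, form the rule with this atom as the head and this
input as the body, treating elements as variables.

A positive program is \emph{guarded} if, in each of its rules, either the
head contains at most one variable, or some input atom in the body contains
all variables of the head. Nothing is required of the other variables.
Program~(\ref{reach}) is guarded, and it remains guarded if we add the rule
\[
\mathit{used}(X,Y)\ar e(X,Y)\land\mathit{reach}(X).
\]

\section{Formulas}\label{sec:formulas}

Our formulas are a two-sorted version of those of
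\citet[Sections~8 and~9]{hlr17}. \emph{General} variables range over the
domain of a structure, rather than over all precomputed terms. \emph{Integer}
variables range over the integers, which are disjoint from that domain.
\emph{Integer arguments} are built from numerals and integer variables by
arbitrary total operations on integers. Formulas are built by connectives and
quantifiers from
\begin{itemize}
\item atoms whose arguments are general variables,
\item equalities between general variables, and
\item comparisons between integer arguments.
\end{itemize}
Two further features are available.
\begin{itemize}
\item \emph{Order}: comparisons $X<Y$ between general variables, which refer
to a total order on the domain.
\item \emph{Aggregates}: expressions $\mathit{count}\{\tup X\mid F\}$ and
$\mathit{sum}\{\tup X\mid F\}$, where $F$ is a formula and $\tup X$ is a
tuple of distinct variables of either sort. They can be compared with integer
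arguments and with each other.
\end{itemize}
The value of \emph{count} is the number of tuples satisfying $F$, or
\emph{sup} if there are infinitely many. The value of \emph{sum} is the sum
of the weights of these tuples, or $0$ if infinitely many weights are
nonzero. The weight of a tuple is its first member if that is an integer, and
$0$ otherwise.

A formula is \emph{admissible} if it does not use both order and aggregates.
It is \emph{plain} if it uses neither of them and has no integer arguments,
so that it is an ordinary first-order formula with equality.

\section{Specifications}\label{sec:spec}

A \emph{specification} for a query $Q$ is an admissible sentence $F$ over the
input and output predicates such that, for every input $A$, every total order
on its domain, and every set $R$ of output atoms over that domain,
\[
A\cup R\ \text{ satisfies }F\quad\text{iff}\quad R=Q(A).
\]
A specification for a program is a specification for the query that it
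computes. If we wish a specification to mention all predicates of a program,
then we simply declare none of them private.

For a tight positive program without private predicates, the conjunction of
the completed definitions of the output predicates is a plain specification.
We call this conjunction the \emph{completion} of the program.

The restriction to admissible formulas cannot be lifted. If both features are
present, then $\mathit{count}\{Y\mid Y<X\}$ numbers the elements of the
domain. A single integer can then encode all atoms, and addition and
multiplication suffice to say that it encodes an input together with the
correct output. Every program has a description of this kind.

\section{Tight Programs}\label{sec:tight}

Every positive program can be approximated from below by tight programs: cut
its recursion off at a fixed depth. Our first theorem says that a program
with a specification can be approximated from above as well.

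\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a positive program that has a specification. For every input
$B$ there is a tight positive program $\Delta$ such that
\[
\Gamma(A)\subseteq\Delta(A)\ \text{ for all inputs }A,
\qquad\text{and}\qquad \Gamma(B)=\Delta(B).
\]
\end{theorem}

Programs satisfying the first condition are called upper envelopes by
\citet{cha97}.

Assume, for instance, that an output predicate $t$ of $\Gamma$ is the
transitive closure of $e$, and let $B$ consist of the atoms $e(0,0)$ and
$e(1,1)$. A tight upper envelope $\Delta$ derives $t(a,b)$ for the ends $a,b$
of a long directed path. By Observation~\ref{obs} it does so even after some
inner vertex is removed. What remains maps homomorphically to $B$, with
$a\mapsto0$ and $b\mapsto1$. Hence $t(0,1)$ belongs to $\Delta(B)$, but not to
$\Gamma(B)$. It follows that $\Gamma$ has no specification. This argument is
independent of the other outputs of $\Gamma$. Thus the additional outputs that
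make transitive closure implicitly definable \citep{kol90} can never be
computed by positive rules.

For guarded programs, finitely many upper envelopes suffice, and we obtain an
exact answer.

\begin{theorem}\label{thm:guarded}
A guarded positive program has a specification iff it is equivalent to a
tight positive program. For guarded positive programs without private
predicates, this property is decidable.
\end{theorem}

In particular, aggregates, order and arithmetic never help in an admissible
specification of a guarded positive program. If it has a specification, then
it has a plain one.

\section{Example}\label{sec:example}

Consider the program with the input predicate $e$, the output predicate $t$,
and the rules
\begin{equation}\label{cyc}
\begin{array}{l}
t(X,Y)\ar e(X,Y),\\
t(X,Y)\ar e(X,Z)\land t(Z,Y)\land e(W,Y),\\
t(X,Y)\ar e(X,Z)\land t(Z,Z)\land e(W,Y).
\end{array}
\end{equation}
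Its completion can be written as
\begin{equation}\label{cyccomp}
\forall XY\Bigl(t(X,Y)\lrar e(X,Y)\lor
\bigl(\exists W e(W,Y)\land
\exists Z(e(X,Z)\land(t(Z,Y)\lor t(Z,Z)))\bigr)\Bigr).
\end{equation}

\begin{theorem}\label{thm:example}
Formula~(\ref{cyccomp}) is a specification for program~(\ref{cyc}), but that
program is not equivalent to any tight positive program.
\end{theorem}

\begin{proof}
The least model satisfies~(\ref{cyccomp}), and it contains the transitive
closure of $e$. Every model of~(\ref{cyccomp}) contains the least model. We
show that the set $t_x=\{y: t(x,y)\}$ is the same in all models
of~(\ref{cyccomp}) with a given input. In each of them $t_x$ is contained in
the set $T$ of vertices that have an incoming edge.

Assume that there is a walk of positive length from $x$ to a vertex $z$ on a
cycle. The least model contains $t(z,z)$. Applying the third rule to the last
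edge of the walk, and the second rule to the earlier edges, we get $t_x=T$ in
the least model, and hence in all models. If there is no such walk from $x$,
then there is none from its successors, and, the input being finite, the
lengths of walks from $x$ are bounded. Formula~(\ref{cyccomp}) expresses $t_x$
in terms of the sets $t_z$ for the successors $z$ of $x$. Uniqueness follows
by induction on the length of a longest walk from $x$.

On acyclic inputs the third rule is never used, and $t$ is the transitive
closure of $e$. The atom $t(a,b)$ for the ends of a directed path is not
derived from any proper part of that path, so that Observation~\ref{obs}
gives the second claim.
\end{proof}

Thus no weakening of tightness that excludes cyclic dependencies between
ground atoms can account for all correct completions. In this program such
dependencies do occur, but every atom that they support has a genuine
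derivation as well.

\section{Queries without Programs}\label{sec:beth}

The output in the example is binary. For unary outputs we can dispense with
programs altogether.

\begin{theorem}\label{thm:beth}
Let $Q$ be a homomorphism-preserved query whose output predicates are all
unary. If $Q$ has a plain specification, then $Q$ is computed by a tight
positive program. Equivalently, each of its output predicates is defined by a
union of conjunctive queries over the input predicates.
\end{theorem}

The query is not assumed to be given by rules. The theorem applies, for
instance, to unguarded positive programs with unary outputs and private
predicates of any arity. It applies also to unary cautious consequences of
positive disjunctive programs, and to unary certain answers under existential
rules. In each of these cases, first-order logic can check a proposed set of
answers on all finite inputs only if it can define that set.

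An explicit definition is a special kind of specification, so that
Theorem~\ref{thm:beth} strengthens the finite homomorphism preservation
theorem for unary queries. It does not give a new proof of that theorem: we
use its equi-rank version \citep{ros25}.

\section{Conclusion}

For guarded positive programs, making the program tight and completing it is
the only way to obtain an admissible specification, up to equivalence. For
arbitrary positive programs we have proved a necessary condition, but not a
characterization.

Two questions seem particularly natural. First, if a positive program has a
specification, is its query always computed by a positive program, possibly
with additional predicates, whose completed definitions have only the intended
model on every finite input? Second, does Theorem~\ref{thm:beth} hold for all
admissible specifications? We cannot expect a direct extension to programs
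with unrestricted negation, because there even an explicit first-order
definition does not imply boundedness \citep{ajt94}.

\appendix

\section{Tools}\label{app:tools}

\subsection{Transductions and Cycles}

A \emph{transduction} $\Theta$ is given by a finite set of tags, a dimension
$d\ge1$, and plain formulas. In any structure $X$ these formulas select a set
of $d$-tuples for each tag and define relations on the selected tagged tuples.
The result is the structure $\Theta(X)$. We apply transductions only where it
is nonempty. If $X$ is ordered, then we order $\Theta(X)$ lexicographically.

\begin{lemma}\label{lem:trans}
For every transduction $\Theta$ and admissible sentence $F$ there is an
admissible sentence that holds in an ordered structure $X$ iff $F$ holds in
$\Theta(X)$.
\end{lemma}

\begin{proof}
Replace each general variable by $d$ general variables followed by an integer
variable for the tag. Restrict quantifiers and aggregates to the selected
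tuples, and replace atoms, equality and order by their definitions. Counts and
weights do not change. Order and aggregates are used in the new sentence only
if they are used in $F$.
\end{proof}

A \emph{marked graph} is a finite undirected graph with a loop at every vertex
and two distinguished vertices $s$ and $t$, possibly equal. Homomorphisms of
marked graphs must respect $s$ and $t$. Let $O_m$ be the cycle of length $2m$
with $s$ and $t$ at distance $m$. Let $O'_m$ consist of two disjoint cycles of
length $m$, one containing $s$ and the other containing $t$. The next lemma
adapts familiar proofs that connectivity is not definable with an order
\citep{gur84} or with aggregates \citep{hel01}.

\begin{lemma}\label{lem:cycles}
If an admissible sentence holds in all orderings of $O_m$ for all sufficiently
large $m$, then it holds in some ordering of some $O'_{m'}$.
\end{lemma}

\begin{proof}
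\emph{Case 1: there are no aggregates.} Consider the lexicographically ordered
graph on $\{0,\dots,m-1\}\times\{0,1\}$ that has all loops and joins
$(i,\varepsilon)$ with $(i+1\bmod m,\,1-\varepsilon)$. Let $s=(0,0)$ and
$t=(0,1)$. This graph is $O_m$ for odd $m$ and $O'_m$ for even $m$. It is a
fixed transduction of a linear order with $m$ elements. Hence, for any $r$ and
all large $m$, the second player wins the $r$-round
Ehrenfeucht--Fra\"\i ss\'e game between the graphs for $m$ and $m+1$. No
atomic formula mixes the two sorts. So the usual induction, with the same
values of integer variables on both sides, shows that these graphs agree on
the sentence when $r$ is large.

\emph{Case 2: there is no order.} In each round of the bijective game, the
second player names a bijection between the domains, and the first player
pebbles an element and its image. The second player wins $r$ rounds if there
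is a bijection that preserves the isomorphism types of neighborhoods of a
sufficiently large radius, depending only on $r$ \citep{hel99}. For large $m$
there is such a bijection between $O_m$ and $O'_m$.

Positions from which the second player wins $r$ more rounds agree, for all
values of integer variables, on all formulas and aggregates in which general
variables are bound to depth at most $r$. This is proved by induction. If an
aggregate binds $j$ general variables, then $j$ rounds provide a bijection
between tuples that fixes their integer members and preserves the truth of the
body. It therefore preserves \emph{count} and \emph{sum}.
\end{proof}

\subsection{Width and Tree-Depth}

A graph is \emph{chordal} if it has no chordless cycles of length greater
than~$3$. A structure has \emph{width $k$} if there is a chordal graph on its
domain, with cliques of size at most $k$, in which any two distinct elements
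of an atom are adjacent. (In other words, its tree-width is less than $k$.)
This property is inherited by restrictions.

\begin{lemma}\label{lem:unravel}
Assume that each rule of a positive program $\Gamma$ has at most $k$
variables, where $k\ge1$. Every atom of $\Gamma(A)$ is the image of an atom of
$\Gamma(A')$ under a homomorphism from some input $A'$ of width $k$ to $A$.
\end{lemma}

\begin{proof}
Take a derivation tree of the atom. At each node make fresh copies of the
elements of its rule instance, except that the elements of the head are shared
with the parent node. Let $A'$ consist of the resulting copies of input atoms,
with an isolated element added if its domain would be empty. The copied
derivation is a derivation from $A'$. Join any two elements that belong to one
node. This graph is obtained by repeatedly gluing cliques of size at most $k$
along cliques, so it is chordal and has no larger cliques.
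\end{proof}

A structure has \emph{tree-depth} at most $n$ if there is a rooted forest on
its domain, with at most $n$ vertices on each branch, in which any two
elements of an atom are comparable. A \emph{primitive positive} formula is
built from atoms by conjunction, possibly empty, and existential
quantification. We use the following results. All signatures are finite and
relational.
\begin{itemize}
\item[(F1)] For all $k,n$ there is an $N$ such that every structure of width
$k$ can be colored with $N$ colors so that its restriction to any $n$ color
classes has tree-depth at most $n$ \citep{nes06}.
\item[(F2)] The primitive positive sentences of quantifier rank at most $n$
are, up to equivalence, the statements ``there is a homomorphism from $T$,''
where $T$ has tree-depth at most $n$. For such a $T$ and $a\in T$, the
statement ``there is a homomorphism from $T$ that takes $a$ to $X$'' is
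expressed by a primitive positive formula of rank at most $n$. Up to
equivalence there are finitely many formulas of each kind. Consequently, every
structure of tree-depth at most $n$ has an endomorphism whose image is bounded
in size in terms of $n$ and the signature \citep{ros08}.
\item[(F3)] A first-order sentence of quantifier rank $n$ that is preserved
under homomorphisms between finite structures is equivalent, on finite
structures, to a disjunction of primitive positive sentences of rank at most
$n$ \citep{ros25}.
\end{itemize}

\section{Proofs}\label{app:proofs}

In this appendix all queries are assumed to be homomorphism-preserved. The
input predicates are fixed, but different queries may have different output
predicates.

\subsection{Passing Gradually from One Homomorphism to Another}

For an input $B$ and a marked graph $H$ we define an input $L(B,H)$. Its domain
is the quotient of $B\times B\times H$ by the equivalence relation generated by
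\[
(x,y,s)\sim(x,x,h),\qquad (x,y,t)\sim(y,y,h)
\qquad(x,y\in B,\ h\in H).
\]
We write $[x,y,h]$ for the class of $(x,y,h)$. The atoms of $L(B,H)$ are
\[
r([x_1,y_1,h_1],\dots,[x_j,y_j,h_j]),
\]
where $r(\tup x)$ and $r(\tup y)$ are atoms of $B$ and $h_1,\dots,h_j$ are
pairwise adjacent. Homomorphisms of $B$ and of $H$ induce homomorphisms of
$L(B,H)$, coordinate by coordinate.

If $s\ne t$, then we identify $x\in B$ with $[x,x,s]$. This embedding of $B$
is a homomorphism. Every other class consists of a single triple $(x,y,h)$
with $x\ne y$ and $h\notin\{s,t\}$. For $m\ge1$, by $L_mB$ we denote $L(B,H)$
for the path $H$ with vertices $0,\dots,m$, where $s=0$ and $t=m$. A related
construction, in which the diagonal is not collapsed, was used by
\citet{lar07} to study first-order definable constraint satisfaction problems.

\begin{lemma}\label{lem:link}
If $Q$ has a specification, then for every input $B$ there is an $m$ such that
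$Q(L_mB)|B=Q(B)$.
\end{lemma}

\begin{proof}
We first describe $Q(L(B,H))$ when $H$ is a long cycle. Fix an output
predicate $p$ of arity $j$ and tuples $\tup x,\tup y\in B^j$. For a marked
graph $H$ and $\tup h\in H^j$, say that $(H,\tup h)$ is \emph{accepted} if
\[
p([x_1,y_1,h_1],\dots,[x_j,y_j,h_j])\in Q(L(B,H)),
\]
and \emph{rejected} otherwise. Acceptance is preserved by homomorphisms. Let
$\delta(H,\tup h)$ be the vector of pairwise distances between the
\emph{special} vertices $s,t,h_1,\dots,h_j$. Consider the vectors of rejected
pairs in which $H$ is a path, with the special vertices placed arbitrarily. By
Dickson's lemma, this set has finitely many minimal elements
$\delta_1,\dots,\delta_l$ in the componentwise order. Let $N\ge1$ exceed all
their entries. We claim that, for every cycle $H$ of length at least $(j+2)N$,
\begin{equation}\label{dickson}
(H,\tup h)\text{ is rejected}\quad\text{iff}\quad
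\delta(H,\tup h)\ge\delta_i\text{ for some }i.
\end{equation}

Assume that $\delta(H,\tup h)\ge\delta_i$. Take a rejected path with vector
$\delta_i$, and call its vertices $0,\dots,c$. The map $f$ from the special
vertices of $H$ to the corresponding special vertices of that path does not
increase distances. It extends to the homomorphism
\[
u\mapsto\min\bigl(c,\ \min_z(f(z)+\mathrm{dist}(u,z))\bigr),
\]
where $z$ ranges over the special vertices. Hence $(H,\tup h)$ is rejected.

Conversely, let $(H,\tup h)$ be rejected. The special vertices divide the cycle
into at most $j+2$ arcs, and one of them has length at least $N$. Delete an
edge of that arc. The resulting path maps to $H$, so it is rejected, and its
vector dominates some $\delta_i$. The deletion does not change the distances
between special vertices that are less than $N$. Hence
$\delta(H,\tup h)\ge\delta_i$, and~(\ref{dickson}) is proved.

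The right-hand side of~(\ref{dickson}) is expressed by a plain formula, with
the distance between different components understood as infinite. Define a
transduction $\Theta$ on marked graphs with $s\ne t$. Its tags are the pairs
$(x,y)\in B\times B$. It selects the triples $(x,x,s)$ and the triples
$(x,y,h)$ with $x\ne y$ and $h\notin\{s,t\}$. It defines input atoms as in
$L(B,H)$, and output atoms by the negations of the formulas just obtained. For
all large $m$,
\[
\Theta(O_m)=L(B,O_m)\cup Q(L(B,O_m)),
\]
so that $\Theta(O_m)$ satisfies the specification under every order. By
Lemmas~\ref{lem:trans} and~\ref{lem:cycles}, some $\Theta(O'_{m'})$ satisfies
the specification under some order. Its output atoms are therefore
$Q(L(B,O'_{m'}))$.

Output atoms over $B$ are defined by $\Theta$ using $\tup h=(s,\dots,s)$. Their
truth depends only on comparisons of $\mathrm{dist}(s,t)$ with fixed numbers.
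Consequently, for large $m$,
\[
Q(L(B,O_m))|B=Q(L(B,O'_{m'}))|B.
\]
There is a homomorphism from $L(B,O'_{m'})$ to $B$ that fixes $B$: send
$[x,y,h]$ to $x$ if $h$ is on the cycle of $s$, and to $y$ otherwise. So the
set above is contained in $Q(B)$. Finally, there are homomorphisms from $B$ to
$L_mB$ and from $L_mB$ to $L(B,O_m)$ that fix $B$. Hence
$Q(B)\subseteq Q(L_mB)|B\subseteq Q(B)$.
\end{proof}

We will need to apply this lemma repeatedly, to different queries. For a query
$Q$ and $m\ge1$, define the query $Q^m$ as follows. For each output predicate
$p$ of arity $j$ and each $\tup i\in\{0,\dots,m\}^j$ it has an output predicate
$p_{\tup i}$ of arity $2j$, and
\[
p_{\tup i}(\tup x,\tup y)\in Q^m(A)\quad\text{iff}\quad
p([x_1,y_1,i_1],\dots,[x_j,y_j,i_j])\in Q(L_mA).
\]
This query is homomorphism-preserved.

\begin{lemma}\label{lem:compose}
If $Q$ has a specification, then so does $Q^m$.
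\end{lemma}

\begin{proof}
A plain sentence can say that the truth of $p_{\tup i}(\tup x,\tup y)$ depends
only on $p$ and on the classes $[x_1,y_1,i_1],\dots,[x_j,y_j,i_j]$. If it
holds, then the predicates $p_{\tup i}$ describe a set $R$ of output atoms over
$L_mA$. The structure $L_mA\cup R$ is obtained by a transduction of
dimension~$2$. By Lemma~\ref{lem:trans}, an admissible sentence can say that it
satisfies the specification for $Q$. Take the conjunction of the two sentences.
\end{proof}

\subsection{Tame Classes of Graphs}

Let $A$ and $B$ be inputs, and let $G$ be a graph. We say that $A$
\emph{extends $B$ along $G$} if $A|B=B$, the vertices of $G$ are the elements
of $A\setminus B$, and any two distinct elements of $A\setminus B$ that occur
in one atom are adjacent in $G$. A \emph{retraction} is a homomorphism to $B$
that fixes $B$. The extension is \emph{$n$-retractable} if $A|(B\cup Y)$ has a
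retraction for every set $Y\subseteq A\setminus B$ with at most $n$ elements.

A class $\cC$ of graphs is \emph{tame} if, for every query $Q$ with a
specification and every input $B$, there is an $n$ such that
\[
Q(A)|B=Q(B)
\]
for all $n$-retractable extensions $A$ of $B$ along members of $\cC$. The
inclusion from right to left always holds. The class containing only the empty
graph is tame, and a subclass of a tame class is tame.

We will build larger tame classes by two operations: deleting vertices and
cutting graphs into bands. The use of bands goes back to \citet{bak94}, and
alternating the two operations is the idea of the Baker game of \citet{dvo20}.

\begin{lemma}\label{lem:apex}
If $\cD$ is tame, then so is the class of graphs that can be turned into a
member of $\cD$ by deleting at most one vertex from each component.
\end{lemma}

\begin{proof}
Let $n$ be the number for $\cD$, $Q$ and $B$, and let $A$ be an
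$(n|B|+1)$-retractable extension of $B$ along such a graph. Consider a
component $K$ and the vertex $v$ deleted from it. There is a $\beta_v\in B$
such that, for every $Y\subseteq K$ with at most $n$ elements, some retraction
of $A|(B\cup Y\cup\{v\})$ takes $v$ to $\beta_v$. Otherwise, choose a
counterexample $Y$ for each element of $B$. The union of these sets with
$\{v\}$ would contradict the assumption about $A$.

Replace each deleted vertex $v$ by $\beta_v$ in all atoms, and call the result
$A'$. The elements of an atom that are outside $B$ lie in one component, so
that retractions chosen for different components can be combined. Hence $A'$ is
an $n$-retractable extension of $B$ along a member of $\cD$. The replacement is
a homomorphism fixing $B$, and $Q(A)|B\subseteq Q(A')|B=Q(B)$.
\end{proof}

A \emph{layering} of a graph $G$ is a map $\lambda$ from its vertices to
nonnegative integers whose values at adjacent vertices differ by at most~$1$.
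Given $m\ge1$, the $i$-th \emph{band} ($i\ge0$) is the subgraph induced by the
vertices $v$ such that
\[
(i-1)m\le\lambda(v)\le(i+1)m.
\]
By $G^{(m)}$ we denote the disjoint union of copies of all bands.

\begin{lemma}\label{lem:bands}
Assume that a layering is chosen for every graph in $\cC$, and that for every
$m$ the class $\{G^{(m)}:G\in\cC\}$ is tame. Then $\cC$ is tame.
\end{lemma}

\begin{proof}
Given $Q$ and $B$, choose $m$ by Lemma~\ref{lem:link}. By
Lemma~\ref{lem:compose}, the query $Q^m$ has a specification. Let $n$ be the
number for the class $\{G^{(m)}:G\in\cC\}$, the query $Q^m$, and $B$.

Let $A$ be an $n$-retractable extension of $B$ along $G\in\cC$. Write $v^i$ for
the copy of $v$ in the $i$-th band, and let $b^i=b$ for $b\in B$. Let $A'$ be
the extension of $B$ along $G^{(m)}$ whose atoms are $r(v_1^i,\dots,v_j^i)$,
for all $i$ and all atoms $r(v_1,\dots,v_j)$ of $A$ for which these copies
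exist. Erasing superscripts is a homomorphism from $A'$ to $A$, so that $A'$ is
$n$-retractable. Hence $Q^m(A')|B=Q^m(B)$. Looking at the predicates
$p_{0,\dots,0}$, we conclude that
\[
Q(L_mA')|B=Q(L_mB)|B=Q(B).
\]

It remains to find a homomorphism from $A$ to $L_mA'$ that fixes $B$. If
$\lambda(v)=im+h$, where $i\ge0$ and $0\le h\le m$, send $v$ to
$[v^i,v^{i+1},h]$. This is unambiguous, because
\[
[v^i,v^{i+1},m]=v^{i+1}=[v^{i+1},v^{i+2},0].
\]
The elements of an atom that are outside $B$ lie in at most two consecutive
layers. For some $i$, both layers are between $im$ and $(i+1)m$. The atom then
has copies with superscripts $i$ and $i+1$, and the values of $h$ for its
elements differ by at most~$1$. Its elements $b\in B$ can be written as
$[b,b,h]$ for any $h$. So the image of the atom is an atom of $L_mA'$.
\end{proof}

\begin{lemma}\label{lem:chordal}
For every $k\ge1$, the class of chordal graphs with cliques of size at most $k$
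is tame.
\end{lemma}

\begin{proof}
Call a nonempty class \emph{closed} if it is closed under disjoint unions and
induced subgraphs. For a closed class $\cD$, let $\cT_k(\cD)$ be the class of
graphs $G$ that have a set $X$ of vertices such that
\begin{itemize}
\item the induced subgraph $G[X]$ is chordal, with cliques of size at most $k$,
\item $G-X$ belongs to $\cD$, and
\item for each component of $G-X$, its neighbors in $X$ form a clique.
\end{itemize}
This class is closed. We prove by induction on $k$ that $\cT_k(\cD)$ is tame
for every closed tame class $\cD$. The lemma is the case when $\cD$ contains
only the empty graph.

If $k=1$, then each component of $G$ contains at most one vertex of $X$, and
Lemma~\ref{lem:apex} applies.

Let $k\ge2$. Choose a root in each component of $G[X]$. For $x\in X$, let
$\lambda(x)$ be the distance in $G[X]$ from $x$ to its root. On a component of
$G-X$, let $\lambda$ be constant and equal to its largest value on the
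neighbors of that component, or to $0$ if there are none. These neighbors form
a clique, so $\lambda$ is a layering. Let $X_i=\{x\in X:\lambda(x)=i\}$. We need
two standard facts about chordal graphs \citep{kun08}.

(a) \emph{If distinct $u,u'\in X_i$ are joined by a walk with all inner
vertices in $\bigcup_{j>i}X_j$, then they are adjacent.} Indeed, they have the
same root, so they are joined also by a path with inner vertices in
$\bigcup_{j<i}X_j$. If they were not adjacent, then shortest paths of the two
kinds would form a chordless cycle of length at least~$4$.

(b) \emph{A clique $Z\subseteq X_i$ has at most $k-1$ vertices.} This is clear
for $i=0$. For $i>0$, choose $u\in X_{i-1}$ with the largest number of
neighbors in $Z$. Assume that some $z\in Z$ is not adjacent to $u$, and let
$u'\in X_{i-1}$ be adjacent to $z$. By~(a), $u$ and $u'$ are adjacent. By the
choice of $u$, some $z'\in Z$ is adjacent to $u$ but not to $u'$. Then
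$u,u',z,z'$ is a chordless cycle. This contradiction shows that $Z\cup\{u\}$ is
a clique.

Let $\cD_0=\cD$ and $\cD_{w+1}=\cT_{k-1}(\cD_w)$. These classes are closed, and
they are tame by the induction hypothesis. We claim that an induced subgraph
$W$ of $G$ belongs to $\cD_w$ whenever $W\cap X$ lies in $w$ consecutive
layers. For $w=0$ this is clear. Otherwise, let $X_i$ be the first of these
layers, and let $X'=W\cap X_i$. By~(b), cliques in $X'$ have size at most
$k-1$. By induction on $w$, the graph $W-X'$ belongs to $\cD_{w-1}$. Take two
distinct vertices of $X'$ adjacent to one component of $W-X'$, and a path
between them through that component. Each maximal part of this path outside $X$
can be omitted, because the vertices before and after it are adjacent. So~(a)
shows that the two vertices are adjacent. This proves the claim.

Every band therefore belongs to $\cD_{2m+1}$, and so does $G^{(m)}$. It remains
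to apply Lemma~\ref{lem:bands}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $k\ge1$ bound the number of variables in the rules of $\Gamma$, and let $j$
bound the arities of its output predicates. Let $n$ be the number given by
Lemma~\ref{lem:chordal} for $k$, the query computed by $\Gamma$, and $B$. Fix
$n|B|^j+j$ variables. Let $\Delta$ consist of all rules in these variables that
have an output atom in the head, a set of input atoms in the body, and are true
in $B\cup\Gamma(B)$. This program is tight, and $\Delta(B)\subseteq\Gamma(B)$.
It is sufficient to prove that $\Gamma(A)\subseteq\Delta(A)$ for every $A$.

By Lemma~\ref{lem:unravel} we can assume that $A$ has width $k$. Let
$p(\tup a)\in\Gamma(A)$. For $Y\subseteq A$, write $A_Y$ for the restriction of
$A$ to $Y$ and the members of $\tup a$. Take any tuple $\tup b$ over $B$ such
that $p(\tup b)\notin\Gamma(B)$. We claim that there is a set $Y_{\tup b}$ of
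at most $n$ elements such that no homomorphism from $A_{Y_{\tup b}}$ to $B$
takes $\tup a$ to $\tup b$.

Assume otherwise. In the disjoint union of $A$ and $B$, replace the members of
$\tup a$ by the corresponding members of $\tup b$, and call the result $A^*$.
By our assumption, the replacement is well defined and $A^*$ is an
$n$-retractable extension of $B$. It is an extension along a chordal graph with
cliques of size at most $k$. Hence $\Gamma(A^*)|B=\Gamma(B)$. But $A$ maps to
$A^*$ with $\tup a\mapsto\tup b$, so that $p(\tup b)\in\Gamma(A^*)$. This is a
contradiction.

Let $Y$ be the union of the sets $Y_{\tup b}$. It has at most $n|B|^j$
elements, and every homomorphism from $A_Y$ to $B$ takes $p(\tup a)$ into
$\Gamma(B)$. So the rule with head $p(\tup a)$ and body $A_Y$, with elements
renamed as variables, belongs to $\Delta$. Consequently
$p(\tup a)\in\Delta(A)$. \qed

\subsection{Proof of Theorem~\ref{thm:guarded}}

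The next lemma is a form of the construction of homomorphism bounds by
\citet{nes06}.

\begin{lemma}\label{lem:quotient}
For every signature and all $k,n$ there is an $M$ with the following property.
Every structure $A$ of width $k$ has a quotient $B$ with at most $M$ elements,
whose atoms are the images of the atoms of $A$, such that every restriction of
$B$ to at most $n$ elements maps homomorphically to $A$.
\end{lemma}

\begin{proof}
Color $A$ as in~(F1). For each set $I$ of at most $n$ colors, (F2) gives an
endomorphism $f_I$, with an image of bounded size, of the part of $A$ colored
by $I$. Identify two elements if they have the same color and the same value
under $f_I$ for every $I$ containing that color. The number of classes is
bounded. The colors of any $n$ classes belong to some $I$, and $f_I$ induces
the required homomorphism.
\end{proof}

\begin{lemma}\label{lem:small}
For every guarded positive program $\Gamma$ and every $k$ there is an $M$ with
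the following property. If $A$ is an input of width $k$ and an output atom
$p(\tup a)$ does not belong to $\Gamma(A)$, then there is a homomorphism $h$
from $A$ to an input $B$ with at most $M$ elements such that
$p(h\tup a)\notin\Gamma(B)$.
\end{lemma}

\begin{proof}
Add to $A$ a unary predicate \emph{dom} that holds everywhere, and treat it as
an input predicate. In each rule with variables in the head, choose a
\emph{guard}: an input atom of the body, or an atom $\mathit{dom}(X)$, that
contains all these variables. For each argument of the head choose a position
where it occurs in the guard. If the guard of an instance of the rule is
$r(\tup w)$, then its head is $q(\tup w_{\tup i})$, where $\tup i$ is the tuple
of chosen positions.

Let $A^+$ consist of
\begin{itemize}
\item all atoms of the least model of $\Gamma$ on $A$, including the private
ones;
\item for each rule with a guard, the atoms $\bar r_{q,\tup i}(\tup w)$, with a
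new predicate, for all $\tup w$ such that $r(\tup w)$ is in $A$ and
$q(\tup w_{\tup i})$ is not in the least model;
\item for each member of $\tup a$, a new unary predicate that holds for that
member only.
\end{itemize}
The arguments of a derived atom all occur in one input atom, so $A^+$ has width
$k$. Apply Lemma~\ref{lem:quotient}, with $n$ bounding the arities of output
predicates and the numbers of variables in rules. Let $h$ be the map onto the
quotient $B^+$, and let $B$ be its part formed by the original input
predicates.

We show that $B^+$ is closed under the rules of $\Gamma$. Take an instance with
the body true in $B^+$, and a homomorphism $g$ from the restriction of $B^+$ to
the elements of that instance into $A^+$. The image of the body under $g$ is
true in the least model, and so is the image of the head. If the head has no
arguments, then we are done. Otherwise, let the guard be $r(\tup w)$. It is the
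image under $h$ of an atom $r(\tup u)$ of $A^+$. If $q(\tup u_{\tup i})$ were
not in the least model, then $\bar r_{q,\tup i}(\tup w)$ would belong to $B^+$,
and $\bar r_{q,\tup i}(g\tup w)$ would belong to $A^+$. This is impossible,
because $q(g\tup w_{\tup i})$ is in the least model. So $q(\tup u_{\tup i})$
belongs to $A^+$, and the head $q(\tup w_{\tup i})$ belongs to $B^+$.

It follows that $\Gamma(B)\subsete B^+$. The restriction of $B^+$ to the
members of $h\tup a$ maps to $A^+$, and the new unary predicates force this map
to take $h\tup a$ to $\tup a$. Since $p(\tup a)$ is not in $A^+$, the atom
$p(h\tup a)$ is not in $B^+$.
\end{proof}

To prove Theorem~\ref{thm:guarded}, assume first that $\Gamma$ is equivalent to
a tight positive program. By Observation~\ref{obs} that program can be chosen
without private predicates, and its completion is a specification for $\Gamma$.

Conversely, let $\Gamma$ be guarded and have a specification. Take $k$ as in
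Lemma~\ref{lem:unravel} and $M$ as in Lemma~\ref{lem:small}. Up to isomorphism
there are finitely many inputs $B$ with at most $M$ elements. For each of them
take a program $\Delta_B$ from Theorem~\ref{thm:upper}.

Let $p(\tup a)\in\Gamma(A)$, where $A$ has width $k$. This atom belongs to
every $\Delta_B(A)$. By Observation~\ref{obs} there is a set $Y$, of size
bounded in terms of $\Gamma$, such that $p(\tup a)$ belongs to every
$\Delta_B(A|Y)$. Assume that $p(\tup a)\notin\Gamma(A|Y)$. By
Lemma~\ref{lem:small}, there is a homomorphism $h$ from $A|Y$ to one of the
inputs $B$ such that
\[
p(h\tup a)\notin\Gamma(B)=\Delta_B(B).
\]
This contradicts $p(\tup a)\in\Delta_B(A|Y)$. Hence
$p(\tup a)\in\Gamma(A|Y)$. By Lemma~\ref{lem:unravel}, the same bound on $Y$
works for inputs of any width. Observation~\ref{obs} now shows that $\Gamma$ is
equivalent to a tight positive program.

If there are no private predicates, then the condition in Observation~\ref{obs}
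is equivalent to boundedness: the least model is reached in a number of steps
that does not depend on the input. Boundedness is decidable for monadic
programs \citep{cos88} and, more generally, for guarded-negation Datalog
\citep[Section~8 of the full version]{bar12}. A guarded positive program belongs
to the latter class after we add $\mathit{dom}(X)$, with a new input predicate,
to each body for every variable $X$ of the rule. This addition does not affect
boundedness. \qed

\subsection{Patchworks}

In the rest of the appendix, $Q$ is a query with unary output predicates, and
$F$ is a plain specification for it. We will assemble finite models of $F$ from
prescribed pieces. Finite covers of large girth are used in a similar way in
modal finite model theory \citep{ott04}.

By the theorem of \citet{gai82}, $F$ is equivalent to a Boolean combination of
sentences of the following form: there are $l$ elements, at pairwise distances
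greater than $2r$, each satisfying a formula $G(X)$ whose quantifiers are
restricted to the $r$-neighborhood of $X$. (Two elements are neighbors if they
occur in one atom.) Choose $d\ge1$ greater than all these radii $r$. Choose
$q\ge1$ not less than all these numbers $l$ and the quantifier ranks of all
these formulas $G$.

A \emph{pattern} consists of
\begin{itemize}
\item a nonempty finite set of \emph{labels}, each with a \emph{color}, which
is a set of output predicates, and
\item a finite family of inputs, called \emph{pieces}, whose elements carry
labels, so that every label occurs.
\end{itemize}
A \emph{role} is a pair $(P,y)$, where $P$ is a piece and $y\in P$. Its label
is that of $y$.

A \emph{gluing} for a pattern consists of a finite labeled set $V$, in which
every label occurs, and a finite family of \emph{patches}. A patch is a
label-preserving map from a piece to $V$. We require that, for every $v\in V$
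and every role $(P,y)$ with the same label, at least $q+1$ patches from $P$ take
$y$ to $v$. We view $V$ as the input whose atoms are the images of the atoms of
pieces under patches. The colors of labels define a set of output atoms over
$V$. The gluing is \emph{correct} if this set is $Q(V)$, that is, if $V$ with
these output atoms satisfies $F$.

The \emph{incidence graph} of a gluing is the bipartite multigraph that has,
for each patch $e$ and each element $y$ of its piece, an edge between $e$ and
$e(y)$. A gluing is a \emph{patchwork} if this graph has no cycles of length at
most $4d$ and the gluing is a disjoint union of $q$ isomorphic gluings.

Every finite multigraph has finite covers of arbitrarily large girth, and a
cover of the incidence graph of a gluing defines a gluing for the same pattern.
So every gluing is the image of a patchwork under a surjective
label-preserving homomorphism. In particular every pattern has a patchwork:
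start with the gluing in which $V$ is the set of labels and the labeling of each
piece is repeated $q+1$ times as a patch.

The \emph{type} of a structure with a distinguished element is its equivalence
class with respect to plain formulas of quantifier rank at most $q$. For a
label $\ell$ of a pattern, define $c_i(\ell)$ recursively:
\begin{itemize}
\item $c_0(\ell)$ is the color of $\ell$;
\item $c_{i+1}(\ell)$ is the set of the types of all roles $(P,y)$ with label
$\ell$, where $P$ is expanded by unary predicates that record the value of
$c_i$ at the label of each element.
\end{itemize}
Note that $c_{i+1}(\ell)$ determines $c_i(\ell)$. The values of $c_d$, for all
patterns together, form a finite set. Let $M$ be its size.

\begin{lemma}\label{lem:types}
Whether a patchwork is correct depends only on the set of values that $c_d$
takes on the labels of its pattern.
\end{lemma}

\begin{proof}
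For $v\in V$, the ball of radius $2d$ around $v$ in the incidence graph is a
tree with root $v$. Let $U$ be the structure formed by the elements of this
tree, their colors, and the atoms supplied by its patches. It contains all
atoms that involve an element at distance less than $d$ from $v$. So each
formula $G$ has the same truth value at $v$ in $U$ as in the patchwork.

For an element $u$ at level $2(d-i)$ of the tree, let $U_u$ be the structure
formed in the same way by the subtree of $u$. We show by induction on $i$ that
the type of $(U_u,u)$ is a function of the value of $c_i$ at the label of $u$,
and that this function is the same for all patterns. For $i=0$, the structure
$U_u$ is a single colored element.

For $i>0$, it is a union of \emph{petals} that have only $u$ in common. A petal
is a copy of a role $(P,y)$, with $y$ placed at $u$ and with $U_{u'}$ attached
at each of its other elements $u'$. By the induction hypothesis, the types of
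the attached structures are determined by $c_{i-1}$. Combining
Ehrenfeucht--Fra\"\i ss\'e strategies for $P$ and for the attached structures,
we see that the type of the petal is determined by the type of $(P,y)$ expanded
by $c_{i-1}$. The types of these expanded roles are exactly the members of
$c_i$ at the label of $u$. Each occurs for at least $q$ petals, since only the
parent patch of $u$ is missing. A game with $q$ rounds visits at most $q$
petals, so this information determines the type of $(U_u,u)$.

Thus $c_d$ determines which formulas $G$ hold at $v$. A patchwork consists of
$q$ disjoint copies of a gluing. Hence it has $l$ distant elements satisfying
$G$ as soon as it has one, and the truth value of $F$ is determined.
\end{proof}

We call a pattern \emph{valid} if one of its patchworks is correct. By
Lemma~\ref{lem:types}, all of them are then correct.

\begin{lemma}\label{lem:transfer}
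Let $\cP$ be a valid pattern, and let $\pi$ map its labels to the labels of a
pattern $\cP'$. Assume that every piece $P$ of $\cP$ has a homomorphism $f_P$ to
a piece $P'$ of $\cP'$ that acts on labels as $\pi$. Let $V'$ be a patchwork for
$\cP'$. If $v\in V'$ has label $\pi(\ell)$, and $p$ belongs to the color of
$\ell$, then $p(v)\in Q(V')$.
\end{lemma}

\begin{proof}
Form a gluing for $\cP$ from all pairs $(v,\ell)$ such that $v\in V'$ has label
$\pi(\ell)$, giving the label $\ell$ to that pair. For each piece $P$ and each
patch $e$ from $P'$ to $V'$, include the patch that takes an element $y$ with
label $\ell$ to $(e(f_P(y)),\ell)$. The pair $(v,\ell)$ then has the role
$(P,y)$ as many times as $v$ has the role $(P',f_P(y))$. The projection to $V'$
is a homomorphism of inputs. This gluing is the image of a patchwork $V$ for
$\cP$, which is correct. So $v$ is the homomorphic image of an element $u\in V$
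with label $\ell$, and $p(u)\in Q(V)$.
\end{proof}

\begin{lemma}\label{lem:relabel}
Let $\cP$ be a valid pattern. Let the pieces of a pattern $\cP'$ be relabeled
copies of the pieces of $\cP$, with at least one copy of each, and with the
colors of elements unchanged. Assume that
\begin{itemize}
\item[(i)] the new label of an element determines the value of $c_d$ at its old
label, and
\item[(ii)] for every new label $\ell'$ there is an old label $\ell$ such that
every role of $\cP$ with label $\ell$ has a copy in $\cP'$ with label $\ell'$.
\end{itemize}
Then $\cP'$ is valid.
\end{lemma}

\begin{proof}
We show by induction on $i\le d$ that, for each element of a piece of $\cP'$,
the values of $c_i$ at its new and old labels are equal. For $i=0$ this is
assumed. If it holds for $i<d$, then a role and its copy have the same type when
expanded by $c_i$. By~(i), all old labels of the roles with a given new label
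$\ell'$ have one value $S$ of $c_{i+1}$. So $c_{i+1}(\ell')\subseteq S$,
and~(ii) gives the opposite inclusion. It follows that $c_d$ has the same set of
values in both patterns, and Lemma~\ref{lem:types} applies.
\end{proof}

A pattern is \emph{over} an input $A$ if its labels are the elements of $A$,
the color of $a$ is $\{p:p(a)\in Q(A)\}$, and the labeling of every piece is a
homomorphism to $A$. The labeling of a patchwork $V$ for such a pattern is a
homomorphism to $A$. Hence every atom of $Q(V)$ is among the atoms given by the
colors. If $A$ itself, labeled by the identity, is one of the pieces, then the
converse holds as well, because an element with label $a$ is the image of $a$
under a patch from $A$. Thus
\begin{equation}\label{own}
\text{a pattern over $A$ that has $A$ as a piece is valid.}
\end{equation}
The main step is to replace this piece by one whose tree-depth does not depend
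on $A$.

\begin{lemma}\label{lem:shallow}
For every input $A$ there is a valid pattern over $A$ that has a single piece,
of tree-depth at most $q+1$.
\end{lemma}

\begin{proof}
Extend the input signature by a unary predicate $u_a$ for each $a\in A$. For a
structure $X$ of the extended signature, let $X^\sharp$ consist of the pairs
$(x,a)$ such that $u_a(x)$ holds in $X$. Give $(x,a)$ the label $a$. Let an
input atom hold in $X^\sharp$ if its two projections hold in $X$ and in $A$.
Let $\cV$ be the class of structures $X$ such that all labels occur in
$X^\sharp$ and the pattern over $A$ with the single piece $X^\sharp$ is valid.

A homomorphism from $X$ to $Y$ induces a label-preserving homomorphism from
$X^\sharp$ to $Y^\sharp$. If $X\in\cV$, then Lemma~\ref{lem:transfer}, with the
identity as $\pi$, shows that in a patchwork $V$ for $Y^\sharp$ all atoms given
by the colors belong to $Q(V)$. The opposite inclusion holds for any pattern
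over $A$. So $\cV$ is closed under homomorphisms.

If the second player wins the Ehrenfeucht--Fra\"\i ss\'e game with $q+1$ rounds
on $X$ and $Y$, then the same is true for $X^\sharp$ and $Y^\sharp$ with their
labels: follow the given strategy in the first coordinate and copy the second.
By induction on $i$, the two patterns then have the same value of $c_i$ at each
label. By Lemma~\ref{lem:types}, $X\in\cV$ iff $Y\in\cV$. So $\cV$ is defined by
a first-order sentence of quantifier rank at most $q+1$.

Let $A_1$ be $A$ with the atoms $u_a(a)$ added. Then $A_1^\sharp$ is isomorphic
to $A$, and $A_1\in\cV$ by~(\ref{own}). By~(F3) and~(F2), some $X\in\cV$ of
tree-depth at most $q+1$ maps homomorphically to $A_1$. Each element of $X$
therefore satisfies at most one predicate $u_a$. So the projection from
$X^\sharp$ to $X$ is injective, and $X^\sharp$ has tree-depth at most $q+1$.
\end{proof}

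It matters here that the bound in~(F3) does not depend on the signature, because
the extended signature grows with $A$.

\subsection{Proof of Theorem~\ref{thm:beth}}

Let $n=1+(q+1)M^2$. Assume that $p(a)\in Q(A)$, and that every primitive
positive formula of quantifier rank at most $n$ that holds for $a$ in $A$ holds
for $b$ in an input $B$. We will show that $p(b)\in Q(B)$.

This is sufficient. Indeed, for each pair $(A,a)$ with $p(a)\in Q(A)$, take the
conjunction of the primitive positive formulas of rank at most $n$ that hold for
it. By~(F2) there are finitely many such conjunctions up to equivalence, and
their disjunction defines $p$. Each of them can be written as the body of a rule
with head $p(X)$.

Let $D$ be the piece given by Lemma~\ref{lem:shallow} for $A$. We build a finite
input $T$, with a labeling $\lambda$ by elements of $A$, in stages. The elements
of depth $0$ are the elements of $A$, labeled by themselves, with no atoms. For
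every element $v$ of depth $i<M^2$ and every $y\in D$ with label $\lambda(v)$,
attach a fresh labeled copy of $D$ to $v$ by identifying $y$ with $v$. The other
elements of that copy have depth $i+1$.

The labeling $\lambda$ is a homomorphism from $T$ to $A$. The tree-depth of $T$
is at most $n$, because the forest for each copy of $D$, without the element $y$,
can be placed below the element to which the copy is attached. By~(F2) and our
assumption, there is a homomorphism $h$ from $T$ to $B$ with $h(a)=b$.

Let $\cE$ be the pattern over $B$ whose pieces are $B$ itself and all copies of
$D$ in $T$, labeled by $h$. It is valid by~(\ref{own}). Write $c$ for the
function $c_d$ of the pattern with the single piece $D$, and $c'$ for the
function $c_d$ of $\cE$. For $v\in T$, let
\[
\kappa(v)=\bigl(c(\lambda(v)),\,c'(h(v))\bigr).
\]
Let $S_i$ be the set of values of $\kappa$ on elements of depth at most $i$.
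These sets are nonempty, form an increasing sequence, and have at most $M^2$
elements. So $S_j=S_{j+1}$ for some $j<M^2$. We define two patterns.

The pieces of $\cP$ are the copies of $D$ attached to elements of depth at most
$j$. They are labeled by $\kappa$, and the color of a label is the one determined
by its first component. The elements of these pieces have depth at most $j+1$, so
that the set of labels is $S_j$. Every label is thus $\kappa(v)$ for some $v$ of
depth at most $j$, and all roles of $D$ with label $\lambda(v)$ have copies
attached to $v$. By Lemma~\ref{lem:relabel}, the pattern $\cP$ is valid.

The pattern $\cP'$ is obtained from $\cE$ by replacing every label $\ell$ with
$c'(\ell)$, keeping its color. It is valid, again by Lemma~\ref{lem:relabel}.

Every piece of $\cP$ becomes a piece of $\cP'$ when its labels are projected to
their second components. Apply Lemma~\ref{lem:transfer} with this projection as
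$\pi$ and with $\ell=\kappa(a)$. The color of $\kappa(a)$ contains $p$. Hence, in
a patchwork $V'$ for $\cP'$, we have $p(v)\in Q(V')$ for every element $v$ with
label $c'(b)$. Since $V'$ is correct, $p$ belongs to the color of $c'(b)$, which
is the color of $b$. That is, $p(b)\in Q(B)$. \qed

\end{document}
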